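# A short proof of the risk bound for tail-greedy unbalanced Haar denoising on networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kang, Fryzlewicz, Chu, Kramer and Kolaczyk bounded the error of thresholding in the TGUH (Tail-Greedy Unbalanced Haar) basis of a connected network with $N$ nodes. Their signal changes across at most $K$ edges and is observed in standard Gaussian noise. We give a short, self-contained proof of their theorem. With probability tending to one, the signal and the estimate lie in a common subspace of dimension at most $KL+1$, where $L$ is the number of passes of the transform. This subspace has two natural orthonormal bases, and one triangle inequality bounds the mean squared error by $(6+4\sqrt2)(KL+1)\log N/N$. If every pass reduces the number of clusters by the prescribed fraction $\rho$, as the original analysis takes for granted, this is the published rate $\mathcal O\big(K\log^2N/(N\log(1-\rho)^{-1})\big)$. A star shows that this premise cannot be dropped.**

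## I. INTRODUCTION

Haar wavelets carry over readily from sequences to networks, because any rule for merging neighbouring groups of nodes produces an orthonormal basis. A basic question about such a basis is how accurately thresholding recovers a piecewise-constant signal from noisy data. For the TGUH basis, this is the subject of the main result of Kang et al. [7, Theorem III.1].

The proof in [7] expands the error level by level and divides the wavelet coefficients into two classes. A lemma handles one class. For the other, each squared loss is expanded around the event that the coefficient is kept. The scaling coefficient is treated separately, and a result of Yao [13] is quoted to control the noise.

Our contribution is a proof without this expansion, in which the loss at a retained or discarded coefficient is never computed. We identify one subspace that contains both the signal and the estimate. The residual is small in a basis of wavelets for this subspace, by the definition of the estimator. The noise is small in a basis of normalized indicators, by the definition of the good event. The triangle inequality combines the two. The only outside fact needed is the elementary Gaussian tail bound.

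The published rate relies on the number of clusters shrinking geometrically, which [7] asserts as a property of the algorithm. We state it as a hypothesis, because it fails on some connected graphs and the rate can fail with it.

### A. Related work

The TGUH transform was introduced for sequences by Fryzlewicz [6]. Analogous $L_2$ bounds are known for piecewise-linear signals [9] and high-dimensional sequences [10]. The argument in [7] is the only earlier proof of the network theorem that we know. Unbalanced Haar bases built by agglomerative clustering appear in [12]. Rules that keep a coefficient whenever one of its descendants is large were studied by Engel [5] and Autin [1].

Two elementary observations are shared with [7], and we prove both below. The first is that the thresholds are never exceeded where the signal is constant. The second is that each edge lies in at most one cluster per level, a count also used by Sharpnack, Krishnamurthy and Singh [11].

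We also borrow general ideas. Comparison with an oracle projection goes back to Donoho and Johnstone [4], and deterministic reasoning on a bounded-noise event to Donoho [2]. The correspondence between pruned Haar expansions and averages over partitions is standard [3], [5]; see [8] for a recent use. What we add is the use of two bases of one subspace in place of the coefficientwise analysis.

Section II recalls the basis, and Section III states the theorem. Section IV gives a refinement and two examples. Section V compares the two proofs, and Section VI contains all the arguments.

## II. THE TGUH BASIS OF A NETWORK

Let $G=(V,E)$ be a connected graph with $N\ge2$ nodes and positive edge weights, and fix $\rho\in(0,1)$. The transform builds partitions $V^0,V^1,\dots,V^L$ of $V$, starting from the singletons and ending with $V^L=\{V\}$. Two cells are adjacent if an edge joins them.

Pass $\ell$ ranks the adjacent pairs of cells of $V^{\ell-1}$ by a score computed from the adjacency matrix. It merges pairs in that order, skipping any pair that involves a cell already used in the pass. It stops after $\lceil\rho|V^{\ell-1}|\rceil$ merges, or when no pair remains. The form of the score will not matter. We need only that the score and the breaking of ties depend on the graph alone.

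A *cluster* is a cell of any $V^\ell$. There are $2N-1$ clusters: the $N$ singletons and $N-1$ *merged* clusters. Each induces a connected subgraph of $G$, and those created in the same pass are disjoint.

If every pass makes its $\lceil\rho|V^{\ell-1}|\rceil$ merges, then

$$|V^\ell|\le(1-\rho)^\ell N,\qquad 0\le\ell\le L. \tag{Q}$$

This inequality is asserted in Section II of [7], and the resulting bound on $L$ is used in the proof there.

For a cluster $C$, put $u_C=|C|^{-1/2}\mathbf 1_C$. If $C$ is formed by merging $A$ and $B$, put $a=\sqrt{|B|/|C|}$ and $b=\sqrt{|A|/|C|}$. Then $a^2+b^2=1$ and

$$u_C=b\,u_A+a\,u_B,\qquad \psi_C:=a\,u_A-b\,u_B. \tag{1}$$

The wavelet $\psi_C$ is supported on $C$ and sums to zero.

Start from the coordinate vectors $u_{\{v\}}$, and at each merge replace $(u_A,u_B)$ by $(u_C,\psi_C)$. Since (1) is an orthogonal change of basis, we have an orthonormal basis of $\mathbb R^V$ after every merge. The final one, consisting of $u_V$ and all the $\psi_C$, is the *TGUH basis*.

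## III. DENOISING WITH THE TGUH BASIS

We observe $g=f+\epsilon$, where the $\epsilon(v)$ are independent $N(0,1)$ variables. An edge is a *jump* if $f$ takes different values at its ends. We assume that there are at most $K$ jumps, with $K\ge1$.

Let $t=\sqrt{2\log N}$. A merged cluster $C=A\cup B$ has threshold

$$\lambda_C=t\,\frac{\sqrt{|A|}+\sqrt{|B|}}{\sqrt{|A|+|B|}}=(a+b)\,t\le\sqrt2\,t. \tag{2}$$

Call $C$ *significant* if $|\langle g,\psi_C\rangle|>\lambda_C$, and *kept* if it contains a significant cluster, possibly itself. The estimator of [7] is

$$\hat f=\langle g,u_V\rangle u_V+\sum_{C\text{ kept}}\langle g,\psi_C\rangle\psi_C .$$

A cluster that is not kept is not significant. Hence, by (2),

$$|\langle \hat f-g,\varphi\rangle|\le\sqrt2\,t\quad\text{for every }\varphi\text{ in the TGUH basis}. \tag{3}$$

As in [7], the risk is $R(\hat f,f)=\|\hat f-f\|^2/N$, with $\|\cdot\|$ the Euclidean norm, and the good event is

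$$\mathcal A=\big\{\,|\langle\epsilon,u_C\rangle|\le t\ \text{ for every cluster }C\,\big\}.$$

We write $\kappa=\log\{1/(1-\rho)\}$.

**Theorem III.1.** *In the setting above, $\mathbb P(\mathcal A)\ge1-2/\sqrt{\pi\log N}$, and on $\mathcal A$,*

$$R(\hat f,f)\le(6+4\sqrt2)\,\frac{(KL+1)\log N}{N}. \tag{4}$$

*If (Q) holds, then on $\mathcal A$,*

$$R(\hat f,f)\le(12+8\sqrt2)\,\frac{K\log^2N}{\kappa N}. \tag{5}$$

*In particular, under (Q) and for fixed $\rho$, the estimator is $L_2$-consistent whenever $K=o(N/\log^2N)$.*

This is the theorem of [7], with the same estimator, thresholds and event, and with explicit constants. The proof is in Section VI-A.

## IV. APPLICATIONS

### A. Signals with many jumps

The signal and the graph enter the proof only through the dimension of a subspace. Counting this dimension more carefully widens the range of consistency.

**Corollary IV.1.** *In the setting of Theorem III.1, suppose that (Q) holds and $K\le N$. Then on $\mathcal A$,*

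$$R(\hat f,f)\le(6+4\sqrt2)\,\frac{K\log N}{N}\Big(2+\frac{\log(N/K)}{\kappa}\Big).$$

*For fixed $\rho$, this tends to zero whenever $K=o\big(N/(\log N\log\log N)\big)$.*

### B. Paths and stars

On a path, (Q) holds for every $\rho\le1/4$. Indeed, $n\ge2$ cells form $n-1$ adjacent pairs, and each merge uses up at most three of these candidates. A pass therefore cannot run out of candidates before making $\lceil(n-1)/3\rceil\ge\lceil n/4\rceil$ merges.

On a star, only one merge per pass is possible, and consistency fails.

**Proposition IV.2.** *Let $G$ be a star with $N$ nodes and let $\rho\in(0,1)$. There is a signal $f$ with one jump such that $\hat f=g$ on $\mathcal A$. For these signals, $R(\hat f,f)\to1$ in probability as $N\to\infty$.*

So the rate in [7] is false if it is read as a claim about all connected graphs, without the premise (Q). The bound (4) holds on every connected graph.

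## V. DISCUSSION

The proof below does more than rearrange the coefficientwise calculation. That calculation bounds each squared coefficient error by $(6+4\sqrt2)\log N$, using $|\langle\epsilon,\psi_C\rangle|\le t$. However, the event $\mathcal A$ gives only $|\langle\epsilon,\psi_C\rangle|\le\lambda_C$, and a single coefficient can cost more than that bound.

For example, suppose that $D=\{v,w\}$ is merged in the first pass. Take $\epsilon=t(\mathbf 1_{\{v\}}-\mathbf 1_{\{w\}})$, which satisfies the inequalities defining $\mathcal A$, and take $f=-2\epsilon$. Then $|\langle g,\psi_D\rangle|=\lambda_D$, so this coefficient is discarded, at a cost of $16\log N$.

This slip affects only the constant in [7]. Measuring the noise in the indicator basis avoids it, and shows that the constant $6+4\sqrt2$ is valid for the total error.

It would be interesting to characterize the networks on which (Q) holds, since this is the only property of the merging rule that separates (4) from (5).

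## VI. PROOFS

### A. Proof of Theorem III.1

*Proof.* Call a cluster *flat* if $f$ is constant on it. Every cluster contained in a flat cluster is flat. Let $U$ be the orthogonal complement of the wavelets of the flat merged clusters. Let $m=\dim U$, and let $\Pi$ be the orthogonal projection onto $U$. In the first two steps we work on $\mathcal A$.

*Both $f$ and $\hat f$ lie in $U$.* If $C=A\cup B$ is a flat merged cluster, then $\langle f,\psi_C\rangle=0$. Thus $f\in U$, and

$$|\langle g,\psi_C\rangle|=|a\langle\epsilon,u_A\rangle-b\langle\epsilon,u_B\rangle|\le(a+b)\,t=\lambda_C .$$

No flat cluster is significant, so none is kept, and $\hat f\in U$.

*Two bases of $U$.* Carrying out all the merges gives the TGUH basis. We may instead carry out only the merges that create flat clusters, since both parts of such a cluster are flat. This gives an orthonormal basis of $\mathbb R^V$ made of the flat wavelets and some vectors $u_C$. Deleting the flat wavelets from these two bases leaves two orthonormal bases of $U$.

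In the first, the $m$ coordinates of $\Pi(\hat f-g)$ are at most $\sqrt2\,t$ in absolute value, by (3). In the second, the $m$ coordinates of $\Pi\epsilon$ are at most $t$ in absolute value, by the definition of $\mathcal A$. Therefore

$$\|\hat f-f\|=\|\Pi(\hat f-g)+\Pi\epsilon\|\le(\sqrt2+1)\,t\sqrt m. \tag{6}$$

*The dimension.* The first basis consists of $u_V$ and one wavelet for each non-flat cluster. A non-flat cluster is connected, so it contains both ends of a jump. The clusters created in one pass are disjoint, so at most $K$ of them are non-flat. Hence $m\le KL+1$, and squaring (6) gives (4). Under (Q) we have $1\le(1-\rho)^LN$, so $KL+1\le2KL\le2K\log N/\kappa$. This gives (5).

*The probability.* The $2N-1$ clusters do not depend on the noise, so each $\langle\epsilon,u_C\rangle$ is $N(0,1)$. The Gaussian tail bound $\mathbb P(|Z|>t)\le 2e^{-t^2/2}/(t\sqrt{2\pi})$, for $Z\sim N(0,1)$, and a union bound give

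$$\mathbb P(\mathcal A^c)\le\frac{2N-1}{N\sqrt{\pi\log N}}\le\frac{2}{\sqrt{\pi\log N}}. \qquad\square$$

### B. Proof of Corollary IV.1

*Proof.* Let $\ell$ be the first level with $|V^\ell|\le K$. If $\ell\ge1$, then $K<|V^{\ell-1}|\le(1-\rho)^{\ell-1}N$. So $\ell\le1+\log(N/K)/\kappa$, which also holds if $\ell=0$.

The first $\ell$ passes create at most $K\ell$ non-flat clusters. The remaining passes create $|V^\ell|-1\le K-1$ clusters in total. Hence $m\le K(\ell+1)$, and (6) gives the bound.

For the last claim, write $K=\delta N/(\log N\log\log N)$ with $\delta\to0$. Then $K\log N/N\to0$, and

$$\frac{K\log N}{N}\log\frac NK=\delta\,\frac{\log(1/\delta)+\log\log N+\log\log\log N}{\log\log N}\to0. \qquad\square$$

### C. Proof of Proposition IV.2

*Proof.* Every edge meets the centre $c$, so every merge involves the cell containing $c$. All merged clusters therefore contain the first one, say $D=\{c,v\}$.

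Take $f=5t\,\mathbf 1_{\{v\}}$, which has one jump. On $\mathcal A$ we have $|\epsilon(c)|,|\epsilon(v)|\le t$, so

$$|\langle g,\psi_D\rangle|=\frac{|g(v)-g(c)|}{\sqrt2}\ge\frac{3t}{\sqrt2}>\sqrt2\,t=\lambda_D .$$

Thus every merged cluster is kept, $\hat f=g$, and $R(\hat f,f)=\|\epsilon\|^2/N$ on $\mathcal A$. Since $\mathbb P(\mathcal A)\to1$, the law of large numbers completes the proof. $\square$
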